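# A Sharp Comparison of Continuous and Discrete Covering Numbers

Claude

*Autonomous unpublished manuscript*

Bounds in learning theory use either the covering number of a set $\mathcal F$ of functions on the whole input space, or its discrete version on $m$ points. We prove that, for every set of real functions, the covering numbers on $m$ points control those on $M\ge m$ points. When $m$ and $M$ are fixed powers of the entropy, we find the exact order of the loss. If the radius is multiplied by $\lambda$, the entropy can grow by a factor of order $\ln M$ for $1\le\lambda<2$, of order $\ln M/\ln\ln M$ for $2\le\lambda<3$, and only by a constant for $\lambda\ge3$. It follows that the Cucker–Smale and Vapnik–Chervonenkis sample complexity bounds are comparable for every set of $s$-Hölder functions of $n$ variables, with worst-case ratio of order $(n/s)^2$.

## 1. INTRODUCTION

Let $\mathcal F$ be a nonempty set of real functions on a set $X$. For $\mathbf x\subseteq X$, let $\mathcal N_{\mathbf x}(\mathcal F,\eta)$ be the least number of closed balls of radius $\eta$, with arbitrary centers, which cover $\mathcal F$ in the semi-norm $\sup_{x\in\mathbf x}|f(x)|$. Equivalently, it is the least number of parts in a partition of $\mathcal F$ into sets of diameter at most $2\eta$ on $\mathbf x$. The continuous and the discrete covering numbers are

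$$\mathcal N(\mathcal F,\eta)=\mathcal N_X(\mathcal F,\eta),\qquad \mathcal N_m(\mathcal F,\eta)=\sup_{|\mathbf x|\le m}\mathcal N_{\mathbf x}(\mathcal F,\eta).$$

We call their logarithms entropies.

The first number is used by Cucker and Smale [8], the second in the theory of Vapnik and Chervonenkis [2,15]. Pontil [13] asked whether they give the same sample complexity. For $s$-Hölder functions of $n$ variables, he observed that the two are close once $m$ is of order $\eta^{-n/s}$. When the entropy grows as $\eta^{-q}$, this answers the question provided that $n\le s(2+q)$, and he left it as a problem to weaken this condition for smooth kernels. Without the condition, the sample is much too small to be a net of $X$. We must then compare two discrete covering numbers, one on $m$ points and one on many more.

The known comparisons for real functions pass through the fat-shattering dimension. For bounded functions and a fixed $\eta$, Alon et al. [2] bound the entropy on $M$ points by this dimension times $\ln^2M$. Aiyer et al. [1], building on [3], obtain this factor at almost the optimal radius. Rudelson and Vershynin [14] reduce it to $\ln^{1+\rho}M$ at a radius larger by a factor of order $1/\rho$. See [4] for a recent account. Any such argument loses at least one logarithm, as the indicators of sets of a given size show. For set systems, the constraints imposed by a single value of $\mathcal N_m$ are studied in [5,6,7].

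We compare the two covering numbers directly. No smoothness, convexity or bound on the values is assumed.

**Theorem 1** *Let $h\ge1$ and $10^4h\le m\le M$, and suppose that $\ln\mathcal N_m(\mathcal F,\eta)\le h$. Put*

$$D=\ln(M/h),\qquad t=\frac{\ln(M/h)}{\ln(m/h)}.$$

*Then*

$$\ln\mathcal N_M(\mathcal F,\eta)\le500\,h\,t\,D,\tag{1}$$

$$\ln\mathcal N_M(\mathcal F,2\eta)\le500\,h\,t\,\max\{t,\,D/\ln D\},\tag{2}$$

$$\ln\mathcal N_M(\mathcal F,3\eta)\le500\,h\,t^2.\tag{3}$$

In the application to learning theory $t$ is bounded, so Inequality (3) loses no logarithm. For example, let $m=h^a$ and $M=h^b$ with $1<a<b$ fixed. Theorem 1 and our lower bounds show that the largest possible value of $\ln\mathcal N_M(\mathcal F,\lambda\eta)$ has the following order as $h\to\infty$.

| $1\le\lambda<2$ | $2\le\lambda<3$ | $\lambda\ge3$ |
|---|---|---|
| $h\ln M$ | $h\ln M/\ln\ln M$ | $h$ |

For $\lambda<1$, the set $\{-\eta,\eta\}^M$ rules out any bound of this kind.

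Section 2 contains the proof of Theorem 1 and its consequences for sample complexity. In Section 3 we prove the lower bounds in the table, and show that the factor $t^2$ in Inequality (3) is optimal.

## 2. PASSING FROM A SMALL SET OF POINTS TO A LARGE ONE

We look for a large subset of $\mathcal F$ with small diameter. If every large subset could be split in two by a random point, then $m$ random points would distinguish too many functions. Hence some large subset is already narrow at most points, and we repeat the argument on the remaining ones. Repeated splitting, including splitting into unequal parts, comes from [2,12,14]. Here the splitting points are drawn at random, and Lemma 1 allows us to make one of the two parts contain almost everything.

Throughout the proof we assume the hypotheses of Theorem 1, which pass to subsets of $\mathcal F$, and write

$$T=m/h\ge10^4,\qquad \alpha=8/\sqrt T.$$

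In the three lemmas, $|X|\le M$, the set $\mathcal F$ is finite, and $\mu$ is a probability measure giving positive mass to each element of $\mathcal F$.

**Lemma 1** *For every probability measure $P$ on $X$ there is a function $g$ such that*

$$\mu\big\{f:\ P\{x:|f(x)-g(x)|>\eta\}\le\alpha\big\}\ge e^{-7h}.$$

**Proof:** Let $\beta$ be the maximum of the left hand side over $g$, and let $k=\lceil\sqrt T\rceil$. Draw $f_1,\dots,f_{2k}$ from $\mu$ and $x_1,\dots,x_m$ from $P$, all independently, and put

$$b=P\{x:\ \max_if_i(x)-\min_if_i(x)>2\eta\}.$$

Given the points, partition $\mathcal F$ into at most $e^h$ parts of diameter at most $2\eta$ on them. By convexity, all the $f_i$ fall in the same part with probability at least $e^{-(2k-1)h}$. Hence $\mathbb E(1-b)^m\ge e^he^{-2kh}$. Let $G$ be the event $b\le2k/T$. Outside $G$ we have $(1-b)^m\le e^{-2kh}$, so

$$\mathrm{Prob}(G)\ge(e^h-1)e^{-2kh}\ge e^{-2kh}.$$

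For $k<j\le2k$ define

$$g_j=\max_{i<j}f_i-\eta,\qquad a_j=P\{x:\ f_j(x)>\max_{i<j}f_i(x)\}.$$

At a point counted by neither $a_j$ nor $b$ we have $|f_j-g_j|\le\eta$.

Conditionally on $G$ the $f_i$ are exchangeable, so $\mathbb E(a_j\mid G)\le1/j\le1/k$. By Markov's inequality, the conditional expectation of the number of $j$ with $a_j>4/k$ is at most $k/4$. This number is therefore at most $k/2$ with conditional probability at least $1/2$. Since $4/k+2k/T\le\alpha$, with probability at least $\frac12e^{-2kh}$ there are at least $k/2$ indices $j$ for which

$$P\{|f_j-g_j|>\eta\}\le\alpha.\tag{4}$$

On the other hand, $g_j$ depends only on $f_1,\dots,f_{j-1}$, and given these functions (4) has probability at most $\beta$. Summing over the possible sets of indices gives $\frac12e^{-2kh}\le2^k\beta^{k/2}$. Thus $\beta\ge e^{-4h}/16\ge e^{-7h}$. QED.

Now fix $\lambda\in\{1,2,3\}$. For a nonempty $\mathcal G\subseteq\mathcal F$ define

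$$U(\mathcal G)=\Big\{x:\ \max_{f\in\mathcal G}f(x)-\min_{f\in\mathcal G}f(x)>2\lambda\eta\Big\},\qquad w(\mathcal G)=\mu(\mathcal G)\,e^{-h|U(\mathcal G)|/M}.$$

Note that $e^{-h}\mu(\mathcal G)\le w(\mathcal G)\le\mu(\mathcal G)$. We call $\mathcal G$ *stable* if none of its nonempty subsets has a larger value of $w$. Every nonempty set contains a stable set on which $w$ is at least as large.

We say that a point $x$ *$(p,p')$-splits* $\mathcal G$ if there are $\mathcal G_1,\mathcal G_2\subseteq\mathcal G$ with $\mu(\mathcal G_1)\ge p\mu(\mathcal G)$ and $\mu(\mathcal G_2)\ge p'\mu(\mathcal G)$ such that $|f_1(x)-f_2(x)|>2\eta$ for all $f_1\in\mathcal G_1$, $f_2\in\mathcal G_2$.

**Lemma 2** *Let $P$ be a probability measure on $X$, and let $p,p'\in(0,1]$ and $\gamma>0$ satisfy $p^\gamma+p'^\gamma\ge1+2T^{-1/2}$. Then every nonempty $\mathcal F_0\subseteq\mathcal F$ has a stable subset $\mathcal G$ such that*

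$$w(\mathcal G)\ge e^{-2h/\gamma}w(\mathcal F_0),\qquad P\{x:\ x\ (p,p')\text{-splits }\mathcal G\}<T^{-1/2}.$$

**Proof:** Suppose that there is no such subset. For a nonempty $\mathcal G\subseteq\mathcal F_0$ put

$$y(\mathcal G)=e^{2h}\left(\frac{w(\mathcal G)}{w(\mathcal F_0)}\right)^{\gamma},\qquad \phi_j(\mathcal G)=\mathbb E\,\mathcal N_{\{x_1,\dots,x_j\}}(\mathcal G,\eta),$$

where the $x_i$ are drawn independently from $P$ and $\phi_0=1$. We show by induction on $j$ that, for all such $\mathcal G$,

$$\phi_j(\mathcal G)\ge\min\{y(\mathcal G),\,(1+2/T)^j\}.\tag{5}$$

This is clear for $j=0$. To prove it for $j+1$, we may assume that $\mathcal G$ is stable, since $\phi_{j+1}$ is monotone under inclusion. We may also assume that $y(\mathcal G)\ge1$, since $\phi_{j+1}\ge1$. By our supposition, $x_{j+1}$ then splits $\mathcal G$ with probability at least $T^{-1/2}$.

Let $v$ be the right hand side of (5), and condition on $x_{j+1}$. The conditional expectation of the covering number is always at least $\phi_j(\mathcal G)\ge v$. If $x_{j+1}$ splits $\mathcal G$, no ball meets both $\mathcal G_1$ and $\mathcal G_2$, so the conditional expectation is at least $\phi_j(\mathcal G_1)+\phi_j(\mathcal G_2)$. Since $U(\mathcal G_i)\subseteq U(\mathcal G)$, we have $y(\mathcal G_1)\ge p^\gamma y(\mathcal G)$ and $y(\mathcal G_2)\ge p'^\gamma y(\mathcal G)$. By induction the last sum is at least $(p^\gamma+p'^\gamma)v$. Hence $\phi_{j+1}(\mathcal G)\ge(1+2/T)v$, which completes the induction.

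Taking $j=m$ and $\mathcal G=\mathcal F_0$ gives $e^h\ge\min\{e^{2h},(1+2/T)^m\}>e^h$, a contradiction. QED.

The three cases of Theorem 1 differ only in the kind of split that is available. Put

$$\kappa=\frac h{4M},\qquad \ell=\ln\frac1\kappa,\qquad z=\begin{cases}1/4&\text{if }\lambda=1,\\ \frac18\min\{\ln\ell,\ln T\}&\text{if }\lambda=2,\\ \frac18\ln T&\text{if }\lambda=3.\end{cases}$$

We have $\ln T\le D\le\ell\le1.2D$ and $z\le\frac18\ln T$. In particular $\ell/z\ge8$.

**Lemma 3** *If $U(\mathcal F)\ne\emptyset$, there is $\mathcal G\subseteq\mathcal F$ such that*

$$\mu(\mathcal G)\ge e^{-3h\ell/z},\qquad |U(\mathcal G)|\le T^{-1/8}|U(\mathcal F)|.$$

**Proof:** Let $P$ be uniform on $U(\mathcal F)$. If $\lambda\le2$, put $\mathcal F_0=\mathcal F$. If $\lambda=3$, take $g$ from Lemma 1 and let $\mathcal F_0$ consist of the $f$ with $P\{|f-g|>\eta\}\le\alpha$. In every case $w(\mathcal F_0)\ge e^{-8h}$.

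Let $\gamma=z/\ell$ and $p=\kappa$. Let $p'$ be $\kappa$, $1/2$ or $1-\sqrt\alpha$ according as $\lambda$ is $1$, $2$ or $3$. Then $\gamma\ln(1/p')\le e^{-z}/2$, because in the three cases the left hand side is at most

$$\frac14,\qquad \frac z\ell\le ze^{-8z},\qquad \frac{\sqrt\alpha}4\le T^{-1/4}.$$

It follows that

$$p^\gamma+p'^\gamma\ge e^{-z}+1-\gamma\ln(1/p')\ge1+\tfrac12T^{-1/8}\ge1+2T^{-1/2}.$$

Let $\mathcal G\subseteq\mathcal F_0$ be the stable set given by Lemma 2. It satisfies $\mu(\mathcal G)\ge e^{-8h-2h\ell/z}\ge e^{-3h\ell/z}$.

We now show that most points of $U(\mathcal G)$ split $\mathcal G$. Let $x\in U(\mathcal G)$, and let $\nu_x$ be the law of $f(x)$ when $f$ is drawn from $\mu$ conditioned on $\mathcal G$. Let $I$ be a closed interval of length $2\lambda\eta$. Keeping only the $f\in\mathcal G$ with $f(x)\in I$ removes $x$ from $U(\mathcal G)$. Stability therefore gives

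$$\nu_x(I)\le e^{-h/M}\le1-2\kappa.\tag{6}$$

Let $a$ be the least number with $\nu_x(-\infty,a]\ge\kappa$, and $b$ the greatest with $\nu_x[b,\infty)\ge\kappa$. Then $\nu_x[a,b]>1-2\kappa$, so $b-a>2\lambda\eta$ by (6).

If $\lambda=1$, the conditions $f(x)\le a$ and $f(x)\ge b$ give a $(\kappa,\kappa)$-split.

If $\lambda=2$, a median $c$ of $\nu_x$ satisfies $b-c>2\eta$ or $c-a>2\eta$. In the first case the conditions $f(x)\ge b$ and $f(x)\le c$ give a $(\kappa,1/2)$-split. The second case is symmetric.

If $\lambda=3$, we use the conditions $|f(x)-g(x)|>3\eta$ and $|f(x)-g(x)|\le\eta$. The first has conditional measure at least $\kappa$ by (6). Since $\mathcal G\subseteq\mathcal F_0$, Fubini's theorem and Markov's inequality show that the second has conditional measure at least $1-\sqrt\alpha$, except for $x$ in a set of $P$-measure at most $\sqrt\alpha$.

In all cases we conclude that $P(U(\mathcal G))\le T^{-1/2}+\sqrt\alpha\le3T^{-1/4}\le T^{-1/8}$. QED.

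**Proof of Theorem 1:** We may assume that $|X|\le M$. It suffices to prove

$$\ln\mathcal N(\mathcal F,\lambda\eta)\le50\,ht\ell/z,\tag{7}$$

since (1)–(3) follow on substituting $z$ and using $D\le\ell\le1.2D$.

The number $\mathcal N(\mathcal F,\lambda\eta)$ is the chromatic number of the graph joining functions at distance greater than $2\lambda\eta$. A graph can be colored with a given finite number of colors if all its finite subgraphs can [9]. Thus we may assume that $\mathcal F$ is finite.

Let $\mu$ be any probability measure on $\mathcal F$. Starting from its support, apply Lemma 3 repeatedly, each time conditioning $\mu$ on the current set $\mathcal G$, until $|U(\mathcal G)|\le m$. Since $M/m=T^{t-1}$, this takes at most $8(t-1)+1$ steps. Partition the final set into at most $e^h$ parts of diameter at most $2\eta$ on $U(\mathcal G)$, and keep the heaviest. It has diameter at most $2\lambda\eta$ on all of $X$, and its measure is at least

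$$\beta=e^{-24ht\ell/z}.$$

By the minimax theorem, there is a finitely supported probability measure $\pi$ on $\mathbb R^X$ which gives mass at least $\beta$ to each cube $f+[-\lambda\eta,\lambda\eta]^X$, $f\in\mathcal F$.

We turn $\pi$ into a cover by the usual $\epsilon$-net argument [11]. Put $Q=4M/\beta$. On each coordinate axis choose at most $Q$ quantiles of $\pi$, so that every interval containing none of them has marginal mass at most $1/Q$. Shrink each side of each cube to the convex hull of the quantiles it contains. This produces at most $Q^{2M}$ different boxes, each of mass at least $\beta-2M/Q=\beta/2$. A sample of $\lfloor Q^2\rfloor>Q\ln Q$ points from $\pi$ misses one of these boxes with probability less than $Q^{2M}e^{-(\beta/2)Q\ln Q}=1$. A sample meeting every box is a set of centers for a cover. Hence

$$\ln\mathcal N(\mathcal F,\lambda\eta)\le48\,ht\ell/z+2\ln(4M).$$

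It remains to absorb the term $\ln(4M)=\ell+\ln h$. If $\lambda=1$, it is at most $2h\ell\le ht\ell/z$. If $m<e^{2h}$, it is at most $1.2\,t\ln T+h\le4ht\le ht\ell/z$. In both cases (7) follows.

Finally, let $\lambda\ge2$ and $m\ge e^{2h}$. There cannot be $\lfloor e^h\rfloor+1$ functions in $\mathcal F$ at pairwise distances greater than $2\eta$. Otherwise, choosing one point for each pair would give a set $\mathbf x$ of at most $m$ points with $\mathcal N_{\mathbf x}(\mathcal F,\eta)>e^h$. A maximal separated set therefore shows that $\mathcal N(\mathcal F,2\eta)\le e^h$. QED.

We now return to the continuous covering number. For the rest of this section $X$ is contained in the unit ball of $\mathbb R^n$, the set $\mathcal F$ is uniformly bounded, and

$$|f(x)-f(x')|\le\Lambda\|x-x'\|^s\qquad(f\in\mathcal F,\ x,x'\in X),\tag{8}$$

with $\Lambda\ge1$ and $0<s\le1$.

Given $0<\omega\le1$, the set $X$ has a net of radius $(\omega/\Lambda)^{1/s}$ with $M\le(3\Lambda/\omega)^{n/s}$ points. As in [13], functions within $6\eta$ of each other on the net are within $6\eta+2\omega$ on $X$. So $\mathcal N(\mathcal F,3\eta+\omega)\le\mathcal N_M(\mathcal F,3\eta)$. We bound this by Inequality (3) if $M>m$, and by $e^h$ otherwise.

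**Corollary 1** *Assume (8). If $h\ge1$, $m\ge10^4h$ and $\ln\mathcal N_m(\mathcal F,\eta)\le h$, then for $0<\omega\le1$*

$$\ln\mathcal N(\mathcal F,3\eta+\omega)\le500\,h\,\max\left\{1,\ \frac ns\cdot\frac{\ln(3\Lambda/\omega)}{\ln(m/h)}\right\}^2.$$

In particular, a number of points not much larger than the continuous entropy reveals a constant fraction of it.

**Corollary 2** *Assume (8). Let $\eta,\theta\in(0,1]$ satisfy $(3\Lambda/\eta)^\theta\ge10^4$, and put $H=\ln\mathcal N(\mathcal F,4\eta)$. If $m\ge(3\Lambda/\eta)^\theta H$, then*

$$\max\{1,\ \ln\mathcal N_m(\mathcal F,\eta)\}\ge\frac1{500}\left(\frac{\theta s}n\right)^2H.$$

**Proof:** Let $h$ be the left hand side. If $h\ge H$ there is nothing to prove. Otherwise $m/h\ge(3\Lambda/\eta)^\theta$, and we apply Corollary 1 with $\omega=\eta$. QED.

**Remark 1:** If the entropy has order $\eta^{-q}$, Corollary 2 replaces the $\eta^{-n/s}$ points of [13] by $O(\eta^{-q-\theta})$ points, for every fixed $\theta>0$. The exponent $q$ cannot be lowered, because $\ln\mathcal N_m(\mathcal F,\eta)=O(m\ln(1/\eta))$.

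### 2.1. The two sample complexity bounds

Consider least squares regression over $\mathcal F$ from $m$ independent examples, with $|y-f(x)|\le1$. The two theories bound the probability that the empirical and the expected error differ by more than $\epsilon$. In the form quoted in [13], their bounds are

$$12m\,\mathcal N_{2m}(\mathcal F,\epsilon/6)\,e^{-\epsilon^2m/36}\qquad\text{and}\qquad2\,\mathcal N(\mathcal F,\epsilon/8)\,e^{-\epsilon^2m/8}.$$

Let $m_{VC}(\epsilon,\delta)$ be the least $m\ge1$ for which the first expression is at most $\delta$. Define $m_{CS}(\epsilon,\delta)$ in the same way from the second.

**Theorem 2** *Assume (8), and let $0<\epsilon\le1/(12\Lambda)$ and $0<\delta<1$. Then*

$$m_{CS}(5\epsilon,\delta)\le5\,(n/s)^2\,m_{VC}(\epsilon,\delta).\tag{9}$$

*Conversely, $m_{VC}(\epsilon,\delta)\le9\,m_{CS}(\epsilon,\delta)+C\epsilon^{-2}\ln(1/\epsilon)$ for an absolute constant $C$.*

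**Proof:** Let $m=m_{VC}(\epsilon,\delta)$ and $h=\epsilon^2m/36$. Then $h\ge\ln\mathcal N_{2m}(\mathcal F,\epsilon/6)+\ln(12/\delta)$, and

$$2m/h=72/\epsilon^2\ge\max\{10^4,\ 24\Lambda/\epsilon\}.$$

Apply Corollary 1 with $2m$ points, $\eta=\epsilon/6$ and $\omega=\epsilon/8$. It gives $\ln\mathcal N(\mathcal F,5\epsilon/8)\le500(n/s)^2h$. Since $\ln(2/\delta)\le h$ and $m\ge2$,

$$m_{CS}(5\epsilon,\delta)\le\left\lceil\frac{8\cdot501}{25\cdot36}\,(n/s)^2m\right\rceil\le5\,(n/s)^2m.$$

For the converse, the first bound is at most the product of $2\mathcal N(\mathcal F,\epsilon/8)e^{-\epsilon^2m/72}$ and $6me^{-\epsilon^2m/72}$. The first factor is at most $\delta$ when $m\ge9m_{CS}(\epsilon,\delta)$. The second is at most $1$ when $m$ exceeds a large multiple of $\epsilon^{-2}\ln(1/\epsilon)$. QED.

Thus the condition $n\le s(2+q)$ can be dropped, together with any assumption on the growth of the entropy. This applies in particular to every subset of a ball of radius $R$ in a reproducing kernel Hilbert space whose kernel satisfies

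$$K(x,x)+K(x',x')-2K(x,x')\le(\Lambda/R)^2\|x-x'\|^{2s}.$$

No higher derivatives of $K$ are needed.

**Remark 2:** In [13] the centers of the balls belong to $\mathcal F$. That covering number lies between ours at the radii $\eta$ and $\eta/2$, so Inequality (9) holds for it with $10\epsilon$ in place of $5\epsilon$. The thresholds $2$ and $3$ in the table refer to arbitrary centers.

## 3. SETS OF FUNCTIONS FOR WHICH THE COMPARISON IS SHARP

In this section $c$ and $C$ denote positive absolute constants. We first show that the logarithms in Inequalities (1) and (2) persist until the radius reaches the next integer multiple of $\eta$.

**Theorem 3** *Let $8\ln M\le h\le m$, and suppose that $u=\ln(M/m)$ exceeds a sufficiently large absolute constant. There are sets $\mathcal F_0$ and $\mathcal F_1$ with $\ln\mathcal N_m(\mathcal F_a,1)\le h$ for $a=0,1$, such that*

$$\ln\mathcal N_M(\mathcal F_0,\lambda)\ge c\,hu\quad(\lambda<2),\qquad \ln\mathcal N_M(\mathcal F_1,\lambda)\ge c\,\frac{hu}{\ln u}\quad(\lambda<3).$$

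**Proof:** Put $r=\lfloor h/4\rfloor$ if $a=0$, and $r=\lfloor h/(4\ln u)\rfloor$ if $a=1$. Let $k=\lfloor ru/4\rfloor$ and $L=\lfloor M/k\rfloor$. Since $h\ge8u$ and $u$ is large, each rounding loses at most a factor $2$, and we have $h\le k\le M$ and $L\ge16$.

Let $X=\{1,\dots,k\}\times\{1,\dots,L\}$, viewed as $k$ rows. For each $\sigma\in\{-1,1\}^k$ choose a random set $A_\sigma\subseteq X$, including every point with probability $p=16/L$, all choices being independent. Let $\mathcal F_a$ consist of the functions

$$f_\sigma(i,j)=\begin{cases}(a+2)\,\sigma_i&\text{if }(i,j)\in A_\sigma,\\ a\,\sigma_i&\text{otherwise.}\end{cases}$$

Given $\mathbf x\subseteq X$ with $|\mathbf x|\le m$, call $\sigma$ *exceptional for $\mathbf x$* if $|A_\sigma\cap\mathbf x|\ge r$. As $pm\le32ke^{-u}\le8rue^{-u}$, this has probability at most

$$(epm/r)^r\le(8eu\,e^{-u})^r\le e^{-ru/2}\le e^{-2k}.$$

Given $\xi:X\to\{-1,1\}$, call $\sigma$ *exceptional for $\xi$* if $\xi(i,j)\ne\sigma_i$ at $kL/8$ or more points, and none of these points is in $A_\sigma$. This has probability at most $(1-p)^{kL/8}\le e^{-2k}$.

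There are at most $2^{M+1}$ choices of an $\mathbf x$ or a $\xi$. The probability that one of them has $M$ or more exceptional $\sigma$ is at most $2^{M+1}(2^ke^{-2k})^M<1$. We fix sets $A_\sigma$ for which this does not happen.

Consider a ball of radius $\lambda<a+2$ on $X$, and let $\xi$ be the sign of its center, taking $+1$ at zeros. If the ball contains $f_\sigma$, then $\xi(i,j)=\sigma_i$ on $A_\sigma$. So either $\sigma$ is exceptional for $\xi$, or it differs from the vector of row majorities of $\xi$ in fewer than $k/4$ places. By Hoeffding's inequality, the number of such $\sigma$ is at most

$$M+2^ke^{-k/8}\le2\cdot2^ke^{-k/8}.$$

Therefore $\mathcal N(\mathcal F_a,\lambda)\ge\frac12e^{k/8}$, which gives both lower bounds.

Now let $|\mathbf x|\le m$. We use one ball for each $\sigma$ exceptional for $\mathbf x$, and cover the other functions as follows.

If $a=0$, a uniformly random element of $\{-1,1\}^{\mathbf x}$ is within $1$ of a given remaining $f_\sigma$ on $\mathbf x$ with probability at least $2^{-r}$. Since $2^k(1-2^{-r})^{k2^r}<1$, some $k2^r$ centers cover them all. Thus $\mathcal N_{\mathbf x}(\mathcal F_0,1)\le M+k2^r\le e^h$.

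If $a=1$, use the center equal to $2\sigma_i$ on each row $i$ which meets $A_\sigma\cap\mathbf x$, and to $0$ on the other rows. It is within $1$ of $f_\sigma$ on $\mathbf x$. The number of these centers is at most

$$\sum_{j\le r}\binom kj2^j\le(2ek/r)^r\le u^{2r}\le e^{h/2}.$$

Thus $\mathcal N_{\mathbf x}(\mathcal F_1,1)\le M+e^{h/2}\le e^h$. QED.

Since $u=(1-1/t)D$, in the range of Theorem 3 these lower bounds match (1) and (2) up to constants for every fixed $t>1$. This gives the first two entries of the table. For the third, $\lfloor e^h\rfloor$ widely spaced constant functions suffice.

We turn to the factor $t^2$. The example is the family of cliques of a random graph, and the estimates are of the kind familiar in Ramsey theory since [10].

**Theorem 4** *For every sufficiently large $V$ and every $k\ge1$ there is a set $\mathcal F$ of $\{0,1\}$-valued functions on $kV$ points such that, for all $m$ and all $\eta>0$,*

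$$\ln|\mathcal F|\ge c\,k\ln^2V,\qquad \ln\mathcal N_m(\mathcal F,\eta)\le Ck\big(\ln V+\ln^2(3+m/k)\big).$$

**Proof:** Let $v_0=\lceil32\ln V\rceil+1$. In a uniformly random graph on $V$ vertices, a given set of $v$ vertices has edge density outside $[1/4,3/4]$ with probability at most $2e^{-v(v-1)/16}$. Since $\sum_{v\ge v_0}2V^ve^{-v(v-1)/16}<1$, there is a graph in which every set of at least $v_0$ vertices has density in this interval. We fix such a graph and count its cliques, including the empty one.

In a set of $v\ge v_0$ vertices, at least $v/8$ vertices have at least $(v-1)/8\ge v/16$ neighbors in the set. Choose such a vertex, pass to its neighborhood, and repeat $j=\lfloor\frac12\log_{16}V\rfloor$ times. Each step has at least $\sqrt V$ choices. So there are at least $V^{j/2}/j!\ge e^{c\ln^2V}$ cliques.

Next, let $\psi(v)$ be the largest number of cliques inside a set of at most $v$ vertices. From such a set, remove vertices of minimum degree one at a time until fewer than $v_0$ are left. Each removed vertex has at most $3v/4$ neighbors among those still present. Classifying cliques by their first removed vertex gives

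$$\psi(v)\le2^{v_0}+v\,\psi(3v/4).$$

Also $\psi(v)\le2^{v_0}$ for $v\le v_0$. By induction, $\psi(v)\le2^{v_0}(v+1)^{\lceil\log_{4/3}v\rceil}$ for $v\ge1$. Thus $\ln\psi(v)\le C(\ln V+\ln^2(3+v))$.

Take $k$ disjoint copies of the graph, and let $\mathcal F$ consist of the indicators of the sets which meet every copy in a clique. The number of these functions is a product over the copies, and so is the number of their restrictions to a given set of points. The theorem follows from the concavity of $v\mapsto\ln^2(3+v)$ on $[0,\infty)$. QED.

Fix $\tau\ge1$, and take $M=kV$, $m=k\lfloor V^{1/\tau}\rfloor$ and $h=3Ck\tau^{-2}\ln^2V$. For large $V$ the hypotheses of Theorem 1 hold for every $\eta>0$, and $t\to\tau$ as $V\to\infty$. On the other hand,

$$\ln\mathcal N_M(\mathcal F,1/3)=\ln|\mathcal F|\ge\frac c{3C}\,h\tau^2.$$

So the factor $t^2$ in Inequality (3) is optimal, even if $3\eta$ is replaced by an arbitrarily large multiple of $\eta$. The same example shows that the factor in Inequality (9) has the right order.

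**Corollary 3** *Fix $n$, $s$ and $\delta$. For every sufficiently small $\epsilon$ there is a set of functions on the unit ball of $\mathbb R^n$, satisfying (8) with $\Lambda=1$, for which*

$$m_{CS}(5\epsilon,\delta)\ge c\,(n/s)^2\,m_{VC}(\epsilon,\delta).$$

**Proof:** Let $\rho=(5\epsilon)^{1/s}$. Place the vertices of the above graph at $V=\lceil(2\rho)^{-n}\rceil$ points of the ball, at pairwise distances at least $2\rho$. To each clique $A$ associate

$$f_A(x)=\max\{0,\ 5\epsilon-\mathrm{dist}(x,A)^s\},$$

with $f_\emptyset=0$. These functions satisfy (8) and are at pairwise distance $5\epsilon$. Since $\ln V\sim(n/s)\ln(1/\epsilon)$, we get

$$m_{CS}(5\epsilon,\delta)\ge c\,(n/s)^2\epsilon^{-2}\ln^2(1/\epsilon).$$

Each point is at distance less than $\rho$ from at most one vertex, so $\mathcal N_{2m}(\mathcal F,\epsilon/6)\le\psi(2m)$. For $m\le\epsilon^{-3}$ and small $\epsilon$ we have $\ln(12m\,\psi(2m)/\delta)\le C\ln^2(1/\epsilon)$. Hence $m_{VC}(\epsilon,\delta)\le\lceil36C\epsilon^{-2}\ln^2(1/\epsilon)\rceil$. QED.

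**Remark 3:** The exponent $2$ in Inequality (3) cannot be lowered for convex symmetric sets either. Let $\mathcal K$ be the absolutely convex hull of the indicators of the cliques. Fix $\eta\in(0,1)$ and $\tau\ge1$, and let $|\mathbf x|\le m=\lfloor V^{1/\tau}\rfloor$ with $V$ large. For $f\in\mathcal K$ put $W=\{x\in\mathbf x:|f(x)|>\eta\}$. Summing $|f|$ over a subset $W'\subseteq W$ shows that $W'$ contains a clique of size at least $\eta|W'|$. Hence $|W|\le v_0/\eta$, and greedy removal expresses $W$ as a union of $O_\eta(\ln(2\tau))$ cliques and at most $\ln m$ further points. Counting the possible sets $W$ and rounding the values of $f$ on $W$ gives

$$\ln\mathcal N_m(\mathcal K,\eta)=O_\eta\big(\ln(2\tau)\ln^2m\big),$$

whereas $\ln\mathcal N(\mathcal K,1/3)\ge c\,\tau^2\ln^2m$.

Our statements of optimality concern a fixed $t$, the case that arises for Hölder functions in finite dimension. We have not determined the best dependence on $t$ in Inequalities (1) and (2), nor the best form of Inequality (3) when $t$ is much larger than $\ln(m/h)$.
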